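# A Short Proof of Global Existence and Energy Conservation for the Hamiltonian Dynamics of Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Matsubara (2023). The theorem states that the minimum free energy, with its first variations normalised as in that work, defines an arc Hamiltonian system whose flows are unique, global and energy-conserving. We keep the original setting: the parameter space is Polish, $w\ge 1$ is any continuous weight, the potential $f$ is continuous with $\log w\le f\le Cw$ for some $C$, and the prior integrates $w$. First, we construct the flow on any bounded time interval by one contraction, using the fact that a fraction $e^{-t}$ of the initial prior survives at time $t$. Second, we read off both the first variations and the conservation law from one Taylor expansion. No existence theory of arc fields is needed. The argument also closes a gap: the original proof infers global existence from local Lipschitz continuity, an implication that fails for general saddle Hamiltonian functions.

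## 1. Introduction

Bayes' rule takes a prior $P$ on a parameter space $\Theta$ and a negative log-likelihood, or potential, $f:\Theta\to\mathbb R$. It returns the posterior $P_*$ given by

$$
dP_*=f_*\,dP,\qquad f_*:=\frac{e^{-f}}{Z(f,P)},\qquad Z(f,P):=\int_\Theta e^{-f}\,dP. \tag{1}
$$

Matsubara (2023) observed that the increment $P_*-P$ is a first variation of the *minimum free energy*

$$
H(f,P):=-\log Z(f,P)-\int_\Theta f\,dP, \tag{2}
$$

and introduced arc Hamiltonian systems to describe the dynamics that $H$ generates. The main result of that work, Theorem 6, concerns continuous potentials with $\log w\le f\le Cw$ and priors that integrate the weight $w$. It asserts that each such pair starts a unique flow on $[0,\infty)$ with velocity $(f+f_*,\,P_*-P)$, and that $H$ is constant along this flow.

The original proof is the only one known to us. It builds on the existence theory of Calcaterra and Bleecker (2000) for arc fields, and passes through four general theorems and ten lemmas. It also has a gap. Local solutions are concatenated without showing that their lifetimes have an infinite sum, and the general global existence theorems obtained in this way are false as stated (see Remark 2). A complete proof needs an estimate specific to (2) that keeps $Z$ away from zero.

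We work directly with the variation-of-constants formula

$$
P_t=e^{-t}P_0+\int_0^t e^{s-t}P_{*,s}\,ds,
$$

where $f_{*,s}$ and $P_{*,s}$ denote (1) evaluated at $(f_s,P_s)$. The right-hand side is a mixture of probability measures. It is therefore harmless that the probability measures have empty interior among the signed measures, which was the reason for turning to arc fields. The formula also gives $P_t\ge e^{-t}P_0$, and hence

$$
\int_\Theta f_{*,t}\,dP_0\le e^t\int_\Theta f_{*,t}\,dP_t=e^t .
$$

This controls the nonlinear term in the equation for $f_t$, after which Jensen's inequality bounds $Z$ from below. These bounds hold for Picard iterates as well as for solutions. Consequently, one contraction covers an arbitrarily long interval, and no continuation argument is needed.

The general method is classical. Iteration of such a mixture formula goes back at least to Wild (1951), and the weighted norm we use for curves is due to Bielecki (1956). Oechssler and Riedel (2001) treated replicator dynamics as differential equations in a Banach space of measures. Closest to our setting are flows that move a probability measure towards a Gibbs measure depending on it. Kurtzmann (2007) constructed such flows by Picard approximation in a weighted space of measures; see also Chen, Ren and Wang (2022) and Lascu and Majka (2025). In Chen, Ren and Wang (2022), for example, the reference measure is fixed and the potential is bounded, so the normalising constant cannot degenerate. Here both evolve and the potential may be unbounded, and our contribution is the estimate above that handles this. The elementary checks that $H$ is saddle and compatible, the Lipschitz bound for $e^{-f}$, and the use of Jensen's inequality on $Z$ all appear in Matsubara (2023). We prove them again and assume no result of that paper.

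Section 2 recalls the definitions. Section 3 states three propositions and the theorem, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Background

Section 2.1 fixes the spaces in which we work. Section 2.2 recalls the notions needed to state the theorem.

### 2.1. Notations and Terminologies

**Weighted Spaces.** Let $\Theta$ be a Polish space and let $w:\Theta\to[1,\infty)$ be continuous. Let $E_1$ be the space of Borel functions $g$, and $E_2$ the space of finite signed Borel measures $Q$, for which respectively

$$
\|g\|:=\sup_\Theta\frac{|g|}{w}<\infty,\qquad \|Q\|:=\int_\Theta w\,d|Q|<\infty .
$$

These are Banach spaces, since $g\mapsto g/w$ and $Q\mapsto wQ$ identify them isometrically with the bounded Borel functions and the finite signed measures. We give $E:=E_1\times E_2$ the sum of the two norms. The pairing $\langle g,Q\rangle:=\int g\,dQ$ separates points of both spaces, as is seen by testing against point masses and indicators.

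Let $C_b$ be the space of bounded continuous functions with the supremum norm $\|\cdot\|_\infty$. For $g\in E_1$, $h\in C_b$ and $Q\in E_2$, we have

$$
|\langle g,Q\rangle|\le\|g\|\,\|Q\|,\qquad \|h\|\le\|h\|_\infty,\qquad \|hQ\|\le\|h\|_\infty\|Q\|. \tag{3}
$$

**Curves.** Time is written as a subscript. All time integrals are Riemann integrals of continuous curves in Banach spaces. They commute with bounded linear maps, such as evaluation at a point, evaluation on a Borel set, and pairing with a fixed element.

### 2.2. Arc Hamiltonian Systems

We recall the definitions of Matsubara (2023) for a product $M=M_1\times M_2$ of convex subsets of $E_1$ and $E_2$, equipped with a metric $d$.

A function $H:M\to\mathbb R$, set to $\infty$ outside $M$, is *saddle* if it is concave in the first argument and convex in the second. Its *first variations* at $x=(f,P)$ are elements $\partial_1H(x)\in E_2$ and $\partial_2H(x)\in E_1$ such that

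$$
\frac{d}{d\lambda}\Big|_{\lambda=0^+}H(f+\lambda g,P)=\langle g,\partial_1H(x)\rangle,\qquad
\frac{d}{d\lambda}\Big|_{\lambda=0^+}H(f,P+\lambda Q)=\langle\partial_2H(x),Q\rangle
$$

whenever $f+g\in M_1$ and $P+Q\in M_2$. Their uniqueness is discussed in Remark 1. The *symplectic variation* is $\partial H:=(-\partial_2H,\partial_1H)$.

**Definition 1 (Arc Hamiltonian System).** A saddle function $H$ is *compatible* if $\partial H$ exists and $\Phi_s(x):=x+s\,\partial H(x)$ lies in $M$ for all $x\in M$ and $s\in[0,1]$. The tuple $(H,M,d)$ is an *arc Hamiltonian system* if, in addition, the Lipschitz constant $\rho(x)$ of $s\mapsto\Phi_s(x)$ is finite and locally bounded in $x$.

**Definition 2 (Flow).** A *solution* from $\bar x\in M$ is a continuous curve $x:[0,T^*)\to M$ with $x_0=\bar x$ and

$$
\lim_{s\to0^+}\frac{d(x_{t+s},\Phi_s(x_t))}{s}=0\qquad\text{for all }t\in[0,T^*). \tag{4}
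$$

It is a *flow* if it is the only solution from $\bar x$ on this interval. A flow is *global* if $T^*=\infty$.

## 3. Hamiltonian Dynamics of Bayesian Inference

Section 3.1 sets up the system. Section 3.2 turns (4) into a fixed-point problem and gives the key estimate. Section 3.3 states the theorem.

### 3.1. System of Minimum Free Energy

The following assumption collects Assumptions 6–8 of Matsubara (2023).

**Assumption 1.** The domain is $M=M_1\times M_2$, where

- $M_1$ is the set of continuous $f\in E_1$ with $f\ge\log w$;
- $M_2$ is the set of probability measures in $E_2$.

The metric is $d(x,y):=\|x-y\|$, and $H$ is given by (2) on $M$.

Both sets are convex. They are also closed, because norm convergence implies uniform convergence of $f/w$ and setwise convergence of $P$. Hence $(M,d)$ is complete. On $M$ we have $0<e^{-f}\le1/w\le1$, so $0<Z\le1$ and $H$ is finite.

**Proposition 1.** *Suppose Assumption 1. The function $H$ is saddle and admits the symplectic variation*

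$$
\partial H(f,P)=(f+f_*,\;P_*-P). \tag{5}
$$

*With this symplectic variation, $(H,M,d)$ is an arc Hamiltonian system.*

*Proof.* See Appendix A.2.

**Remark 1.** The original definition asks that first variations be unique. This holds for $\partial_1H$, since the admissible directions include all non-negative $g\in C_b$, and these determine a finite signed Borel measure. The admissible directions $Q$ have total mass zero and include every $\delta_\theta-P$, so they determine $\partial_2H$ exactly up to an additive constant. The original theorem must therefore be read with the representative specified in Theorem 5 of Matsubara (2023). That representative is (5), and we use it throughout.

### 3.2. Existence of Flows

Fix an initial state $\bar x=(\bar f,\bar P)\in M$ and any $T\in(0,\infty)$. Let $X_0$ be the set of all continuous curves $[0,T]\to M$. For $x=(f_t,P_t)_t\in X_0$, define

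$$
(\Gamma x)_t:=\left(e^t\bar f+\int_0^te^{t-s}f_{*,s}\,ds,\;\; e^{-t}\bar P+\int_0^te^{s-t}P_{*,s}\,ds\right). \tag{6}
$$

**Proposition 2.** *Suppose Assumption 1. The map $\Gamma$ sends $X_0$ into itself. A continuous curve $x:[0,T^*)\to M$ is a solution from $\bar x$ if and only if, for every $T<T^*$, its restriction to $[0,T]$ is a fixed point of $\Gamma$.*

*Proof.* See Appendix B.1.

Set

$$
m:=\langle\bar f,\bar P\rangle\ge0,\qquad R:=\max\left\{\|\bar P\|,\ \exp\big(T+e^T(m+T)\big)\right\}.
$$

For $k=1,2,3$, let $X_k$ be the set of curves in $X_0$ that satisfy the first $k$ of the following conditions at every $t\in[0,T]$:

$$
\text{(a) } P_t\ge e^{-t}\bar P,\qquad
\text{(b) } \langle f_t,\bar P\rangle\le e^t(m+t),\qquad
\text{(c) } \|P_t\|\le R .
$$

The key estimate says that each application of $\Gamma$ gains one condition.

**Proposition 3.** *Suppose Assumption 1. We have $\Gamma(X_k)\subseteq X_{k+1}$ for $k=0,1,2$. Moreover, $Z\ge1/R$ along every curve in $X_2$.*

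*Proof.* See Appendix B.2.

### 3.3. Global Flows and Conservation of Energy

The bounds in Proposition 3 make $\Gamma$ a contraction on $X_3$ in a suitable metric. This yields Theorem 6 of Matsubara (2023), together with differentiability of the flow.

**Theorem 1.** *Suppose Assumption 1, and take the symplectic variation (5). Then $(H,M,d)$ is an arc Hamiltonian system, and every $\bar x\in M$ starts a global flow $t\mapsto x_t$. Every solution from $\bar x$ is a restriction of this flow. The flow is continuously differentiable in $E$ and satisfies $H(x_t)=H(\bar x)$ for all $t\ge0$.*

*Proof.* See Appendix B.3.

The two remarks below explain why an estimate such as Proposition 3 is needed. They are not used in the proof.

**Remark 2.** Theorem 4 of Matsubara (2023) claims global flows for general compatible functions with locally Lipschitz symplectic variation. Take $E_1=E_2=\mathbb R$ with the usual pairing and norms, $M=\mathbb R^2$, and $H(u,v)=(v^2-u^4)/2$. This function is saddle and compatible, and $\partial H(u,v)=(-v,-2u^3)$ is locally Lipschitz. By Lemma 2 below, solutions of (4) are classical solutions of $\dot u=-v$, $\dot v=-2u^3$. The unique solution from $(1,-1)$ is

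$$
(u_t,v_t)=\big((1-t)^{-1},\,-(1-t)^{-2}\big),
$$

which blows up at $t=1$. Thus the global existence claim fails in that theorem, and in Theorem 1 of the same paper, from which it is derived.

**Remark 3.** Theorem 4.4 of Calcaterra and Bleecker (2000) gives global existence under the further hypothesis that $\rho$ grows at most linearly with distance. The minimum free energy need not satisfy this. For $\Theta=\{1,2\}$, $w\equiv1$, $f=(0,r)$ with $r>0$, and $P=\delta_2$, we have $\|(f,P)\|=r+1$, whereas $\rho(f,P)\ge f_*(1)=e^r$.

## 4. Conclusion

Under the original assumptions, we proved that the system of the minimum free energy has unique, global, energy-conserving flows. Beyond elementary calculus in Banach spaces, the proof uses only Hölder's and Jensen's inequalities and the contraction principle. The absence of blow-up has a Bayesian explanation: the flow mixes posteriors into the prior at unit rate, so part of the initial prior always remains, and this part keeps the normalising constant away from zero on bounded time intervals.

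## Appendix A. Proofs for Results in Section 3.1

Assumption 1 is in force in both appendices.

### A.1. An Intermediate Lemma

For $R\ge1$, let $M_R:=\{(f,P)\in M: Z(f,P)\ge1/R,\ \|P\|\le R\}$.

**Lemma 1.**

*(i) The map $(f,P)\mapsto(f_*,P_*)$ is continuous on $M$ and Lipschitz on each $M_R$, as a map into $C_b\times E_2$ and hence into $E$.*

*(ii) Fix $(f,P)\in M$. If $(f+g,P+Q)\in M$ and $\varepsilon:=\|g\|+\|Q\|\to0$, then*

$$
H(f+g,P+Q)=H(f,P)+\langle g,P_*-P\rangle-\langle f+f_*,Q\rangle+O(\varepsilon^2). \tag{7}
$$

*Proof.* On $[\log w(\theta),\infty)$, the first two derivatives of $a\mapsto e^{-a}$ are at most $1/w(\theta)$ in absolute value. Taylor's theorem at each $\theta$ therefore gives, for $f,f+g\in M_1$,

$$
\|e^{-f-g}-e^{-f}\|_\infty\le\|g\|,\qquad
\|e^{-f-g}-e^{-f}+ge^{-f}\|\le\tfrac12\|g\|^2. \tag{8}
$$

*Item (i).* By (8), the map $f\mapsto e^{-f}\in C_b$ is Lipschitz, and it is bounded by $1$. The quantities $Z=\langle e^{-f},P\rangle$, $f_*=Z^{-1}e^{-f}$ and $P_*=f_*P$ are built from $e^{-f}$ and $P$ by bounded bilinear operations (see (3)) and one inversion of $Z>0$. Hence they are continuous. On $M_R$, both $e^{-f}$ and $P$ are bounded Lipschitz functions of $(f,P)$. This property is preserved by bounded bilinear operations and by inversion on $[1/R,1]$.

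*Item (ii).* By (3) and (8),

$$
\begin{aligned}
Z(f+g,P+Q)&=\langle e^{-f}-ge^{-f},P\rangle+\langle e^{-f},Q\rangle+O(\varepsilon^2)\\
&=Z(f,P)\big(1-\langle g,P_*\rangle+\langle f_*,Q\rangle+O(\varepsilon^2)\big).
\end{aligned}
$$

Take $-\log$ and subtract $\langle f+g,P+Q\rangle=\langle f,P\rangle+\langle g,P\rangle+\langle f,Q\rangle+O(\varepsilon^2)$. ∎

### A.2. Proof of Proposition 1

By Hölder's inequality, $\log Z$ is convex in $f$. Since $Z$ is linear in $P$, $\log Z$ is concave in $P$. The term $\langle f,P\rangle$ is bilinear, so $H$ is saddle. Applying (7) to the increments $(\lambda g,0)$ and $(0,\lambda Q)$ gives (5).

For $s\in[0,1]$, we have

$$
\Phi_s(f,P)=\big(f+s(f+f_*),\;(1-s)P+sP_*\big).
$$

The first component is a continuous element of $E_1$ that is at least $f$. The second is a probability measure in $E_2$. Thus $H$ is compatible. Finally, $\rho(x)=\|\partial H(x)\|$ is continuous by Lemma 1(i), and hence locally bounded. ∎

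## Appendix B. Proofs for Results in Sections 3.2 and 3.3

### B.1. Proof of Proposition 2

We first recall a standard fact, needed because (4) is one-sided.

**Lemma 2.** *A continuous curve $y$ in a normed space whose right derivative vanishes throughout $[0,T^*)$ is constant.*

*Proof.* Fix $b<T^*$ and $\varepsilon>0$. By continuity, there is a largest $t\in[0,b]$ with $\|y_t-y_0\|\le\varepsilon t$. If $t<b$, then $\|y_{t+s}-y_t\|\le\varepsilon s$ for small $s>0$, which contradicts maximality. Hence $\|y_b-y_0\|\le\varepsilon b$ for every $\varepsilon>0$. ∎

*Proof of Proposition 2.* By Lemma 1(i), the integrands in (6) are continuous in $C_b$ and $E_2$ respectively. So $\Gamma x$ is a continuously differentiable curve in $E$. Its first component is a continuous function on $\Theta$ that is at least $\bar f$. Its second component is a non-negative measure of mass $e^{-t}+\int_0^te^{s-t}ds=1$. Hence $\Gamma x\in X_0$.

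Since $d$ is induced by the norm, (4) says that $x$ has right derivative $(f_t+f_{*,t},\,P_{*,t}-P_t)$. By the product rule, this is equivalent to the vanishing of the right derivatives of the continuous curves

$$
e^{-t}f_t-\int_0^te^{-s}f_{*,s}\,ds\qquad\text{and}\qquad e^tP_t-\int_0^te^sP_{*,s}\,ds .
$$

By Lemma 2, $x$ is a solution from $\bar x$ exactly when these curves are identically $\bar f$ and $\bar P$. This is the equation $x=\Gamma x$. ∎

### B.2. Proof of Proposition 3

Write $x_t=(f_t,P_t)$ and $(\Gamma x)_t=(g_t,Q_t)$. Since the sets $X_k$ are nested, it suffices to check one new condition at each step.

*Condition (a).* For any $x\in X_0$, formula (6) gives $Q_t\ge e^{-t}\bar P$.

*Condition (b).* Let $x\in X_1$. By (a), we have $\langle f_{*,s},\bar P\rangle\le e^s\langle f_{*,s},P_s\rangle=e^s$. Therefore

$$
\langle g_t,\bar P\rangle\le e^tm+\int_0^te^{t-s}e^s\,ds=e^t(m+t).
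$$

*Condition (c).* Let $x\in X_2$. By (a), Jensen's inequality and (b),

$$
Z(f_s,P_s)\ge e^{-s}\langle e^{-f_s},\bar P\rangle\ge\exp\big(-s-\langle f_s,\bar P\rangle\big)\ge\frac1R ,
$$

which is the asserted bound on $Z$. Since $we^{-f_s}\le1$, it follows that

$$
\|P_{*,s}\|=\frac{\langle we^{-f_s},P_s\rangle}{Z(f_s,P_s)}\le R .
$$

Hence $\|Q_t\|\le e^{-t}\|\bar P\|+(1-e^{-t})R\le R$. ∎

### B.3. Proof of Theorem 1

By Proposition 1, $(H,M,d)$ is an arc Hamiltonian system.

*Existence and uniqueness.* Fix $T\in(0,\infty)$. By Proposition 3, $\Gamma$ maps $X_3$ into itself and $\Gamma^3(X_0)\subseteq X_3$. In particular, $X_3$ is non-empty and contains every fixed point of $\Gamma$. Moreover, curves in $X_3$ take values in $M_R$.

Let $L>0$ be a Lipschitz constant on $M_R$ for the map in Lemma 1(i). Put $K:=e^TL$ and

$$
D(x,y):=\sup_{t\in[0,T]}e^{-2Kt}\|x_t-y_t\| .
$$

The space $(X_3,D)$ is complete, because $M$ is complete and (a)–(c) are preserved by uniform limits. For $x,y\in X_3$,

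$$
\|(\Gamma x)_t-(\Gamma y)_t\|\le K\int_0^t\|x_s-y_s\|\,ds\le\tfrac12e^{2Kt}D(x,y).
$$

Thus $\Gamma$ is a contraction on $X_3$, and so it has exactly one fixed point in $X_0$.

The restriction of a fixed point to a shorter interval is again a fixed point. The fixed points for different $T$ therefore agree and define one curve $x$ on $[0,\infty)$. By Proposition 2, this curve is a solution from $\bar x$, and every solution from $\bar x$ is a restriction of it. By (6), it is continuously differentiable with $\dot x_t=(f_t+f_{*,t},\,P_{*,t}-P_t)$.

*Conservation of energy.* Substituting $(g,Q)=x_{t+s}-x_t=s\dot x_t+o(s)$ into (7) gives

$$
\frac{d}{dt}H(x_t)=\langle f_t+f_{*,t},\,P_{*,t}-P_t\rangle-\langle f_t+f_{*,t},\,P_{*,t}-P_t\rangle=0 .
$$

Hence $H(x_t)=H(\bar x)$ for all $t\ge0$. ∎
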